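\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm{H}}}

\title{Depth Squared over Width: When Deep Random Networks Stop Being Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a network with independent Gaussian weights must be, at a given depth, for its outputs to be jointly close to its Gaussian process limit. The usual rule of thumb is that depth $L$ divided by width $n$ should be small. We show that this rule fails for ReLU networks as soon as there are two inputs. For bias-free ReLU and Leaky ReLU networks with $p$ outputs, on any fixed set of two or more pairwise non-parallel inputs, the total variation error has exact order $\min\{1,pL^2/n\}$. No other kernel improves this order, and we give the exact order for arbitrary unequal widths. For linear networks the rule is correct: a normalized $p\times q$ product of Gaussian matrices with inner dimensions $n_\ell$ is at distance of exact order $\min\{1,pq\sum_\ell 1/n_\ell\}$ from a Gaussian matrix. This closes the gap left by Li and Woodruff.
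\end{abstract}

\section{Introduction}

A wide neural network with independent Gaussian weights is routinely replaced by a Gaussian process (GP) \cite{neal,lee,matthews}. At fixed depth, the error of this replacement on finitely many inputs is known to be of order $1/n$ \cite{favaro,trevisan,celli}. For a single input, the dependence on depth is governed by $L/n$ \cite{haninnica}, and this ratio is widely used as the measure of how far a network is from its limit \cite{roberts,hanin}. But a GP makes predictions through its \emph{joint} law at several inputs. To our knowledge, the sharp dependence on depth for joint laws has remained open, even for linear networks \cite{liwoodruff}.

We approach this problem through an idea that Farquhar, Smith and Gal \cite{farquhar} developed for variational inference. They collapse a stack of layers with independent weights into one \emph{product matrix}, and follow layer by layer the dependence that depth creates among its entries. They then pass to piecewise-linear networks using a \emph{local product matrix}, shared by inputs with the same activation pattern. For them this dependence is a source of expressive power. Here it is the error in the GP approximation, and we measure it up to constant factors.

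We test the rule of thumb in two forms.
\begin{description}
\item[Linear Depth-to-Width Hypothesis.] For fixed input and output dimensions, the product matrix is close in total variation to a Gaussian matrix exactly when $L/n$ is small.
\item[Piecewise-Linear Depth-to-Width Hypothesis.] The same holds for the outputs of a ReLU network on a fixed finite set of inputs.
\end{description}
In \S\ref{linear} we prove the first, with sharp dependence on every dimension. In \S\ref{piecewise} we disprove the second and find the correct parameter, $L^2/n$. In \S\ref{beyond} we identify the law that replaces the GP when $L$ is of order $\sqrt n$.

\paragraph{Setting.} There are $L\ge1$ hidden layers, of widths $n_1,\dots,n_L\ge1$, and $p$ outputs. All weights are independent $\mathcal N(0,1)$ variables, and
\[
h^{(0)}(x)=x,\qquad h^{(\ell)}(x)=n_\ell^{-1/2}\phi\big(W^{(\ell)}h^{(\ell-1)}(x)\big),\qquad f(x)=W^{(L+1)}h^{(L)}(x).
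\]
The activation is $\phi(u)=\sqrt{2/(1+\alpha^2)}\max\{u,\alpha u\}$ with $\alpha\in[0,1]$. Thus $\alpha=0$ is ReLU with He scaling and $\alpha=1$ is linear. By homogeneity, changing the variance of a layer only rescales $f$.

Fix inputs $x_1,\dots,x_q$, and let $P$ be the law of the $p\times q$ matrix $(f(x_1),\dots,f(x_q))$. Let $G_\ell$ be the Gram matrix of the vectors $h^{(\ell)}(x_i)$. Write $\gamma_K$ for the matrix variate Gaussian law with $p$ independent $\mathcal N(0,K)$ rows. Conditioning on the earlier layers gives
\begin{equation}\label{chain}
G_\ell=\frac1{n_\ell}\sum_{k=1}^{n_\ell}\phi(z_k)\phi(z_k)^\top\quad\text{with } z_k\overset{\text{iid}}{\sim}\mathcal N(0,G_{\ell-1}),
\qquad P=\E\,\gamma_{G_L}.
\end{equation}
The GP approximation is $\gamma_{K_L}$, where $K_0=G_0$, $K_\ell=\mathcal T(K_{\ell-1})$, and $\mathcal T(K)=\E_{z\sim\mathcal N(0,K)}\phi(z)\phi(z)^\top$. Our results involve two numbers:
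\[
\tau=\sum_{\ell=1}^L\frac1{n_\ell},\qquad\qquad \eta=\sum_{\ell=1}^L\frac{L^2}{\ell^2\,n_\ell}\ \ge\ \tau .
\]
For equal widths, $\tau=L/n$ and $L^2/n\le\eta\le 2L^2/n$.

\section{Related Work}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Network & Earlier total variation bounds & This paper\\
\midrule
Linear & at most $C\sum_\ell\sqrt{pq/n_\ell}$ \cite{liwoodruff} & exact order $\min\{1,pq\tau\}$\\
($q\le p$) & at least $2/3$ if $\tau\ge C^{L}p^{-1/2}q^{-3/2}$, $L$ fixed \cite{liwoodruff} & \\[2pt]
ReLU, $q\ge2$ & at most $C(L,p)/n$ \cite{celli} & exact order $\min\{1,p\eta\}$\\
\bottomrule
\end{tabular}
\caption{Our bounds hold for all depths and widths. In the last row, constants depend on the inputs.}\label{tbl}
\end{table}

The closest work on linear networks is by Li and Woodruff \cite{liwoodruff}. Their conditions match when the depth is constant and $p$ is comparable to $q$ (Table \ref{tbl}). With one hidden layer the product is an off-diagonal block of a Wishart matrix, and the threshold $n\asymp pq$ is already known; see \cite{brennan}. What is new in \S\ref{linear} is the exact order of the distance at all depths and widths. Like Li and Woodruff, we remove one factor at a time. We also use Ingster's second moment method \cite{ingster} and the test statistic of Cai and Ma \cite{caima}.

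For non-linear networks, Basteri and Trevisan \cite{basteri} proved Wasserstein bounds of order $n^{-1/2}$. The rate $1/n$ was obtained by Favaro et al.\ \cite{favaro} for one input, by Trevisan \cite{trevisan} for several inputs in Wasserstein distance, and by Celli and Peccati \cite{celli} for several inputs in total variation. From these papers we take the principle that, in a conditionally Gaussian law, centered fluctuations of the covariance matter only at second order. Their results do not determine the dependence on depth.

Hanin and Nica \cite{haninnica} identified $\tau$ as the parameter for one input. The infinite-width angle map is due to Cho and Saul \cite{chosaul}, and the decay of angles like $1/\ell$ appears in \cite{hayou}. Finite-width angles are studied in \cite{buchanan,jakub,linica}, and non-Gaussian corrections to joint laws in \cite{roberts,hanin,ortmann}. The effect behind our threshold cannot be seen in one norm or one angle alone. It comes from comparing a \emph{ratio} of norms with an angle.

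\section{Emergence of Non-Gaussianity in Deep Linear Networks}\label{linear}

\textbf{The Product Matrix:} Take $\alpha=1$, and let the inputs be the standard basis of $\mathbb R^q$. Then $K_L=I$, and $P$ is the law of
\[
M=(n_1\cdots n_L)^{-1/2}\,W^{(L+1)}W^{(L)}\cdots W^{(1)}.
\]

\textbf{Dependence in the Product Matrix:} Our weights have mean zero, so the entries of $M$ are uncorrelated. We therefore run the covariance recursion of \cite{farquhar} on the Gram matrix instead. By \eqref{chain}, $G_\ell$ is a martingale, and
\begin{equation}\label{recursion}
\E\|G_\ell-I\|_F^2=\E\|G_{\ell-1}-I\|_F^2+\frac{\E\big[(\tr G_{\ell-1})^2+\tr G_{\ell-1}^2\big]}{n_\ell}.
\end{equation}
Each layer adds at least $q^2/n_\ell$. In Appendix \ref{a:linear} we prove:

\begin{proposition}\label{p:linear}
There are absolute constants $c,C>0$ such that, for all $p,q,L$ and all widths,
\[
c\min\{1,pq\tau\}\le \TV(P,\gamma_I)\le C\min\{1,pq\tau\}.
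\]
\end{proposition}

\begin{remark}
For equal widths, the distance tends to zero if and only if $pqL/n\to0$. The upper bound of \cite{liwoodruff} needs $pqL^2/n\to0$.
\end{remark}

\section{Depth-to-Width Hypothesis in Piecewise-Linear Networks}\label{piecewise}

\textbf{The Local Product Matrix:} Now let $\alpha<1$. Following \cite{farquhar}, write
\[
f(x)=(n_1\cdots n_L)^{-1/2}\,W^{(L+1)}\Gamma_L(x)W^{(L)}\cdots\Gamma_1(x)W^{(1)}x,
\]
where the diagonal matrix $\Gamma_\ell(x)$ holds the slopes of the units at $x$. If two representations meet a layer at angle $\theta$, each unit gives them different slopes with probability $\theta/\pi$. Depth drives $\theta$ to zero. So the late factors of the two local product matrices nearly agree, and they act on the pair almost as a linear network would.

To measure the discrepancy, describe the pair of representations $h,h'$ by
\[
g=\log|h|^2,\qquad R=\log\frac{|h'|^2}{|h|^2},\qquad t=2-2\cos\theta .
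\]
At infinite width a layer preserves $g$ and $R$. By the arc-cosine formula \cite{chosaul}, it sends $t$ to
\begin{equation}\label{psi}
\Psi(t)=t-2\kappa(\sin\theta-\theta\cos\theta),\qquad \kappa=\frac{(1-\alpha)^2}{\pi(1+\alpha^2)}\in(0,1/\pi].
\end{equation}
At finite width, marking updated values by $+$, we show in Appendix \ref{a:layer}:

\begin{lemma}\label{l:layer}
Apply a layer of width $n$ to fixed non-zero $h,h'$ with $t>0$. There is an average $\zeta=(A,B,D)$ of $n$ i.i.d.\ centered vectors, whose moments of each order are bounded uniformly in $h,h'$, with $\Var B\ge c(\alpha)/n$. On the event $|\zeta|\le1/10$ we have $t^+>0$ and
\begin{align*}
t^+&=\Psi(t)\big(1+D-A+O(|\zeta|^2)\big),\\
g^+-g&=A-\sqrt t\,B+O(|\zeta|^2),\\
R^+-R&=2\sqrt t\,\big(B+O(|\zeta|^2)\big),
\end{align*}
with absolute implied constants.
\end{lemma}

\textbf{How Large is the Error?} At layer $\ell$ the angle is of order $1/\ell$, so that layer adds variance of order $1/(\ell^2n_\ell)$ to $R$. Later layers keep shrinking the angle, but they do not shrink $R$. For inputs of equal norm, the GP predicts that $f(x')-f(x)$ has size $1/L$. The noise in $R$ must be judged on that scale, and $L^2\Var R$ is of order $\eta$. Appendices \ref{a:depth} and \ref{a:main} turn this into our main result.

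\begin{proposition}\label{p:main}
Fix $\alpha\in[0,1)$ and $q\ge2$ pairwise linearly independent inputs. There are $c,C>0$, depending only on $\alpha$ and the inputs, such that for all $p$, all $L$ and all widths,
\[
c\min\{1,p\eta\}\ \le\ \inf_{K\succ0}\TV(P,\gamma_K)\ \le\ \TV(P,\gamma_{K_L})\ \le\ C\min\{1,p\eta\}.
\]
For $p=1$, the lower bound also holds when $\TV$ is replaced by the largest discrepancy on a half-space.
\end{proposition}

The failure is therefore visible in the distribution function of one linear combination of two outputs. For $p=1$, the distance over convex sets used in \cite{favaro} has the same exact order.

\begin{remark}
For $p=q=1$ the same proofs give the order $\min\{1,\tau\}$. When $\sqrt n\ll L\ll n$, each value $f(x_i)$ is thus nearly Gaussian, while no pair of them is.
\end{remark}

\begin{remark}
Early layers matter most. With $N$ hidden units in total, Cauchy--Schwarz gives $\eta\ge L^2(\sum_{\ell\le L}1/\ell)^2/N$, with equality up to rounding when $n_\ell\propto1/\ell$. For $p=1$ and $L\ge2$, a small error $\epsilon$ costs order $L^2\log^2L/\epsilon$ units with this profile, against $L^3/\epsilon$ with equal widths.
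\end{remark}

\section{The Joint Law at and Beyond the Threshold}\label{beyond}

Take $p=1$, $\alpha<1$, equal widths $n$, and two linearly independent unit inputs. Let $d_\ell$ be the infinite-width value of $t$ after $\ell$ layers. Put
\[
s^2=\sum_{\ell\ge0}s_\ell^2,\qquad s_\ell^2=\E\big(\phi(z')^2-\phi(z)^2\big)^2,
\]
where $z,z'$ are jointly Gaussian with unit variances and correlation $1-d_\ell/2$. Since $s_\ell^2\asymp d_\ell\asymp(\ell+1)^{-2}$, we have $0<s<\infty$. We prove in Appendix \ref{a:limit}:

\begin{proposition}\label{p:limit}
Let $n\to\infty$. If $L/\sqrt n\to\lambda\in(0,\infty)$, then
\[
\big(f(x_1),\,L(f(x_2)-f(x_1))\big)\ \Longrightarrow\ \Big(Z_1,\ \frac3\kappa Z_2+\frac{\lambda s}{2}Z_1Z_3\Big),
\]
where $Z_1,Z_2,Z_3$ are independent standard Gaussians. If $L/\sqrt n\to\infty$, then $\TV(P,\gamma_{K_L})\to1$.
\end{proposition}

The GP omits the term $Z_1Z_3$. It therefore understates the uncertainty about $f(x_2)$ that remains once $f(x_1)$ is known.

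\section{Discussion}

The dependence that depth creates from independent weights accumulates at the rate $\sum_\ell1/n_\ell$ in a linear network. A piecewise-linear network also pulls its inputs together, which magnifies the contribution of layer $\ell$ by $(L/\ell)^2$. Its joint GP approximation is accurate if and only if the sum of these magnified contributions is small.

Our results have limits. The constants in Proposition \ref{p:main} depend on the inputs, and we do not track their growth with $q$. We treat Gaussian weights and homogeneous activations without biases, although first-layer biases can be absorbed into the input. Finally, our distances are invariant under invertible linear maps of the outputs. A distance that ignores differences of size $o(1)$ does not see the threshold, and observation noise of fixed size would hide it.

\appendix
\section{Proofs}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm. Constants $c,C>0$ may change from line to line. We use two standard inequalities repeatedly.
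\begin{itemize}
\item Burkholder: $\|\sum_j X_j\|_k^2\le C_k\sum_j\|X_j\|_k^2$ for martingale differences $X_j$ and $k\ge2$.
\item Paley--Zygmund: $\Pr(X\ge\E X/2)\ge(\E X)^2/(4\E X^2)$ for $X\ge0$.
\end{itemize}

\subsection{A Random Covariance Can Be Detected}

\begin{lemma}\label{l:detect}
Let $q\in\{1,2\}$, let $G\succeq0$ be a random $q\times q$ matrix, and let $K\succ0$. Put $\Delta=K^{-1/2}GK^{-1/2}-I$ and $\delta=\TV(\E\gamma_G,\gamma_K)$. Then
\[
\E\min\{1,p\|\Delta\|^2\}\le C\delta
\]
with $C$ absolute. For $p=1$, one may take $\delta$ to be the largest discrepancy on a half-space.
\end{lemma}

\begin{proof}
A linear change of variables gives $K=I$. Fix a unit vector $v$ and put $Q=v^\top Gv$. Given $G$, the projections $U_1,\dots,U_p$ of the rows on $v$ are independent $\mathcal N(0,Q)$ variables. It suffices to show $\E\min\{1,p(Q-1)^2\}\le C\delta$. Indeed, $\|\Delta\|$ is at most a constant times the largest value of $|Q-1|$ over $v\in\{e_1,e_2,(e_1+e_2)/\sqrt2\}$.

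For $p=1$, let $\psi(u)=e^{-u^2/2}-\frac{2^{3/2}}3e^{-3u^2/2}$. Then $\E[\psi(U_1)\mid G]=k(Q)$, where
\[
k(Q)=(1+Q)^{-1/2}-\tfrac{2^{3/2}}3(1+3Q)^{-1/2},\qquad
k'(Q)=\frac{2^{3/2}-\big(\frac{1+3Q}{1+Q}\big)^{3/2}}{2(1+3Q)^{3/2}}.
\]
The numerator is strictly decreasing and has a simple zero at $Q=1$. Hence $k(1)-k(Q)\ge c\min\{1,(Q-1)^2\}$. Since $\psi$ has bounded variation, integration by parts gives $k(1)-\E k(Q)\le C\delta$, using only half-spaces.

For $p\ge2$, let $m=\lfloor p/2\rfloor$ and $\beta(Q)=\Pr(Q\chi_m^2\le m\mid Q)$. Consider the event $\sum U_a^2\le m$ on each of two disjoint sets of $m$ rows. One event gives $|\E\beta(Q)-\beta(1)|\le\delta$. Their intersection gives $|\E\beta(Q)^2-\beta(1)^2|\le\delta$. So $\E(\beta(Q)-\beta(1))^2\le3\delta$. By Stirling's formula, the density of $(\chi^2_m-m)/\sqrt m$ is bounded below on $[-\frac12,\frac12]$, uniformly in $m\ge1$. Therefore $|\beta(Q)-\beta(1)|\ge c\min\{1,\sqrt m\,|Q-1|\}$, which finishes the proof.
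\end{proof}

\begin{lemma}\label{l:one}
Let $\alpha\in[0,1]$ and take a single unit input. For every $K>0$,
\[
\E\min\{1,(G_L/K-1)^2\}\ge c(\alpha)\min\{1,\tau\}.
\]
\end{lemma}

\begin{proof}
By homogeneity $G_L=\prod_\ell m_\ell$, where the $m_\ell$ are independent and $m_\ell$ is an average of $n_\ell$ copies of $\phi(Z)^2$, with $Z\sim\mathcal N(0,1)$. Define the multiplicative function $\omega(x)=e^{\mathrm i\log x}$, with $\omega(0)=0$. For independent averages $m,m'$ of $n$ such copies,
\[
1-|\E\omega(m)|^2\ge\tfrac12\E|\omega(m)-\omega(m')|^2\ge c/n .
\]
The last step holds because the expectation is positive for each $n$, while $n$ times it has positive lower limit by the central limit theorem, the delta method and Fatou's lemma. Thus $|\E\omega(G_L/K)|\le e^{-c\tau/2}$. Now use $1-\operatorname{Re}\omega(x)\le C\min\{1,(x-1)^2\}$ for $x\ge0$.
\end{proof}

\subsection{Distance of the Product Matrix from a Gaussian}\label{a:linear}

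\begin{proof}[Proof of Proposition \ref{p:linear}]
By transposing $M$ we may assume $q\le p$. Let $\Hel$ be the Hellinger distance, $\Hel^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is a metric, it decreases under Markov kernels, and $\TV\le\Hel\le\sqrt2$.

\textbf{Step 1: One hidden layer.} Let $S=Z^\top Z/n$ for a standard Gaussian $n\times q$ matrix $Z$. We claim
\begin{equation}\label{onelayer}
\Hel(\E\gamma_S,\gamma_I)\le Cpq/n .
\end{equation}
We may assume that $pq/n$ is below a small absolute constant. Put $\Delta=S-I$, $\Omega=\{\|\Delta\|\le\frac12\}$ and $Y=\|\Delta\|1_\Omega$.

Let $X$ be the largest deviation of a singular value of $Z$ from $\sqrt n$. By \cite[Theorem II.13]{davidson}, $\Pr(X>\sqrt q+u)\le2e^{-u^2/2}$ for $u\ge0$. So $\Pr(\Omega^c)\le\Pr(X>\sqrt n/5)\le2e^{-cn}$, and $\E e^{X^2/8}\le3e^{q/4}\le e^{2q}$. Since $Y\le3X/\sqrt n$, Jensen's inequality gives
\begin{equation}\label{mgf}
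\E e^{uY^2}\le e^{144uq/n}\qquad(0\le u\le n/72).
\end{equation}

Let $\rho$ be the density of $\E[1_\Omega\gamma_S]$ with respect to $\gamma_I$, and let primes denote independent copies. Gaussian integration gives
\[
\int\rho^2\,d\gamma_I=\E\big[1_\Omega1_{\Omega'}\det(I-\Delta\Delta')^{-p/2}\big].
\]
For any square matrix $H$ and $k\ge2$ we have $|\tr H^k|\le\|H\|^{k-2}\|H\|_F^2$. Expanding the logarithm on $\Omega\cap\Omega'$ therefore gives
\[
-\log\det(I-\Delta\Delta')\le\tr(\Delta\Delta')+qY^2Y'^2.
\]
On $\Omega'$, diagonalizing $\Delta'$ and using the $\chi^2$ moment generating function gives
\[
\E[e^{p\tr(\Delta\Delta')}\mid\Delta']\le e^{2p^2\|\Delta'\|_F^2/n}\le e^{2p^2qY'^2/n}.
\]
Apply Cauchy--Schwarz, then \eqref{mgf} once to the first factor and twice to the second:
\[
\int\rho^2\,d\gamma_I\le\big(\E e^{2p^2qY'^2/n}\big)^{1/2}\big(\E e^{pqY^2Y'^2}\big)^{1/2}
\le e^{C(p^2q^2+pq^3)/n^2}\le1+C(pq/n)^2 .
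\]
Finally, $\Hel^2\le2\Pr(\Omega^c)+2\int(\rho-1)^2d\gamma_I\le C(pq/n)^2+6\Pr(\Omega^c)$. This proves \eqref{onelayer}.

\textbf{Step 2: Any depth.} Let $S_1,\dots,S_L$ be independent matrices as in Step 1, with $n=n_1,\dots,n_L$. Let $Z$ now be an independent standard Gaussian $p\times q$ matrix. If $G_{\ell-1}=H^\top H$, then $G_\ell$ has the conditional law of $H^\top S_\ell H$. So $M$ has the law of $ZS_L^{1/2}\cdots S_1^{1/2}$. Replace $ZS_L^{1/2}$ by $Z$, then $ZS_{L-1}^{1/2}$ by $Z$, and so on. By \eqref{onelayer},
\begin{equation}\label{hel}
\Hel(P,\gamma_I)\le C\epsilon,\qquad\text{where }\epsilon=pq\tau .
\end{equation}
This proves the upper bound.

\textbf{Step 3: A test statistic.} If $\tau>1$ or $p=q=1$, the lower bound follows by applying Lemmas \ref{l:detect} and \ref{l:one} to one column. So assume $\tau\le1$ and $p\ge2$. Put $G=G_L$, $\Delta=G-I$ and $N=p\|\Delta\|_F^2/q$.

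Equation \eqref{recursion} gives $\E N\ge\epsilon$. A diagonal entry of $G_\ell$ is a product of independent normalized $\chi^2$ variables, so its eighth moment is at most $e^{56\tau}$. The $\ell$th martingale increment of any entry thus has $L^8$ norm at most $Cn_\ell^{-1/2}$. Burkholder's inequality gives $\|\Delta_{ij}\|_8^2\le C\tau$, and hence $\|N\|_4\le C\epsilon$.

Let $y_1,\dots,y_p$ be the rows of $M$, written as column vectors. Following \cite{caima}, set
\[
J=\frac1{q(p-1)}\sum_{a\ne b}\tr\big[(y_ay_a^\top-I)(y_by_b^\top-I)\big].
\]
Write $y_ay_a^\top-I=\Delta+(y_ay_a^\top-G)$. The resulting constant, linear and bilinear terms are orthogonal given $G$. Wick's formula yields $\E[J\mid G]=N$ and
\[
\Var(J\mid G)=\frac{p^2}{q^2}\left[\frac{8\tr(\Delta^2G^2)}{p}+\frac{4\big((\tr G^2)^2+\tr G^4\big)}{p(p-1)}\right]\le C(1+N^2).
\]
Here we used $\tr(\Delta^2G^2)\le2\|\Delta\|_F^2+2\|\Delta\|_F^4$ and $\tr G^2\le2q+2\|\Delta\|_F^2$. Given $G$, the statistic is a polynomial of degree four in Gaussians. Gaussian hypercontractivity therefore gives $\E[J^4\mid G]\le C\,\E[J^2\mid G]^2\le C(1+N^4)$. Under $\gamma_I$, the same formulas hold with $N=0$.

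\textbf{Step 4: The lower bound.} Suppose $\epsilon\ge2$. Paley--Zygmund gives $\Pr(N\ge\epsilon/2)\ge c$. On that event, Cantelli's inequality gives $\Pr(J>N/2\mid G)\ge c$. So $P(J>\epsilon/4)\ge c$, whereas $\gamma_I(J>\epsilon/4)\le C/\epsilon^2$. This proves the lower bound when $\epsilon\ge\epsilon_0$, for a large absolute constant $\epsilon_0$.

If $\epsilon\le\epsilon_0$, then $J$ has bounded fourth moment under both laws. Split at $|J|=a$, and use Cauchy--Schwarz and \eqref{hel}:
\[
\epsilon\le\int J\,d(P-\gamma_I)\le2a\,\TV+\Hel\cdot\Big(2\int_{|J|>a}J^2\,d(P+\gamma_I)\Big)^{1/2}\le2a\,\TV+\frac{C\epsilon}a .
\]
Taking $a=2C$ gives $\TV\ge c\epsilon$.
\end{proof}

\subsection{One Piecewise-Linear Layer}\label{a:layer}

Differentiating \eqref{psi} gives $\Psi'(t)=1-\kappa\theta$. So $\Psi$ is increasing and concave on $[0,4]$, with $\Psi(0)=0$ and $\Psi(4)\ge2$. In particular $t/2\le\Psi(t)<t$ for $t>0$.

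\begin{proof}[Proof of Lemma \ref{l:layer}]
Let $z,z'$ be the pre-activations of a unit, divided by $|h|$ and $|h'|$ respectively. Write $\langle\cdot\rangle$ for the average over the $n$ units, and define
\[
A=\frac{\langle\phi(z)^2+\phi(z')^2\rangle}2-1,\qquad
B=\frac{\langle\phi(z')^2-\phi(z)^2\rangle}{2\sqrt t},\qquad
D=\frac{\langle(\phi(z')-\phi(z))^2\rangle}{\Psi(t)}-1 .
\]
These are centered. Since $|\phi(z')-\phi(z)|\le\sqrt2\,|z'-z|$ and $z'-z\sim\mathcal N(0,t)$, the summands have uniformly bounded moments. If $b_k$ are the coefficients of $\phi^2$ in the orthonormal Hermite basis, then
\[
\E\big(\phi(z')^2-\phi(z)^2\big)^2=2\sum_kb_k^2(1-\cos^k\theta)\ge b_1^2\,t.
\]
As $\alpha<1$, we have $b_1=\E[Z\phi(Z)^2]>0$. Hence $\Var B\ge b_1^2/(4n)$.

By homogeneity, the layer multiplies the two squared norms by $m=1+A-\sqrt tB$ and $m'=1+A+\sqrt tB$. The law of cosines gives $\Psi(t)(1+D)=(\sqrt{m'}-\sqrt m)^2+\sqrt{mm'}\,t^+$. Therefore $g^+-g=\log m$, and
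\[
\frac{t^+}{\Psi(t)}=\frac1{\sqrt{mm'}}\left(1+D-\frac t{\Psi(t)}\cdot\frac{4B^2}{(\sqrt m+\sqrt{m'})^2}\right),\qquad
R^+-R=2\operatorname{artanh}\frac{\sqrt t\,B}{1+A}.
\]
If $|\zeta|\le1/10$, then $m,m'\in[0.7,1.3]$ and the large bracket exceeds $0.8$. Taylor expansion gives the three formulas.
\end{proof}

\subsection{Propagation Through Depth}\label{a:depth}

From here on, constants may depend on $\alpha$ and the inputs. Rescaling an input rescales one output column under both the network and the GP. So we take all inputs to be unit vectors.

\textbf{The infinite-width trajectory.} For a pair of inputs, let $d_0\in(0,4)$ be the initial value of $t$, and let $d_\ell=\Psi(d_{\ell-1})$. This sequence decreases to $0$. From $\Psi(t)=t-\frac{2\kappa}3t^{3/2}+O(t^{5/2})$ we get $d_\ell^{-1/2}-d_{\ell-1}^{-1/2}\to\kappa/3$. Consequently
\begin{equation}\label{decay}
\ell^2d_\ell\to9/\kappa^2,\qquad c\le(\ell+1)^2d_\ell\le C .
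\end{equation}

Each $K_\ell$ with $\ell\ge1$ is positive definite. To see this, write $K_{\ell-1}$ as the Gram matrix of vectors $u_i$, which are pairwise linearly independent because $0<d_{\ell-1}<4$. A null vector $(a_i)$ of $K_\ell$ would give $\sum_ia_i\phi(w\cdot u_i)=0$ for all $w$. At a point of $u_i^\perp$ lying on no other $u_j^\perp$, only the $i$th term can fail to be differentiable. So $a_i=0$.

\textbf{A truncated chain.} Define $\widetilde G_\ell$ like $G_\ell$, with one change. If some pair of inputs has $|\zeta|>1/10$ at layer $\ell$, discard the sample and set $\widetilde G_\ell=\mathcal T(\widetilde G_{\ell-1})$. This amounts to replacing $\zeta$ by $0$ for every pair. Given the past, $\|\zeta\|_8\le Cn_\ell^{-1/2}$, so a discard has probability at most $Cn_\ell^{-4}$. The chains can thus be coupled so that
\begin{equation}\label{couple}
\Pr(\widetilde G_L\ne G_L)\le C\sum_\ell n_\ell^{-4}\le C\tau .
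\end{equation}
Let $g_\ell,R_\ell,t_\ell$ be the coordinates of a pair in the truncated chain, so that $g_0=R_0=0$. Lemma \ref{l:layer} gives
\begin{equation}\label{steps}
\begin{aligned}
t_\ell&=\Psi(t_{\ell-1})(1+D_\ell-A_\ell+e_\ell),\\
g_\ell-g_{\ell-1}&=A_\ell-\sqrt{t_{\ell-1}}\,B_\ell+e_\ell',\\
R_\ell-R_{\ell-1}&=2\sqrt{t_{\ell-1}}\,(B_\ell+e_\ell'').
\end{aligned}
\end{equation}
Here $A_\ell,B_\ell,D_\ell$ are the averages before any discard, so they are conditionally centered. Each error term is at most $C|\zeta|^2+C|\zeta|1_{\text{discard}}$ in absolute value. By H\"older's inequality, its conditional $L^4$ norm is at most $C/n_\ell$.

\begin{lemma}\label{l:depth}
Let $y_\ell=t_\ell/d_\ell-1$. Assume $\tau\le\tau_*$, and allow $C$ to depend on $\tau_*$. Then, for every pair of inputs:
\begin{enumerate}
\item[(a)] $\E y_\ell^2\le C\sum_{k\le\ell}1/n_k$ and $|\E y_L|\le C\eta$;
\item[(b)] $|\E g_L|+\E g_L^2\le C\tau$;
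\item[(c)] $|\E[LR_L]|\le C\eta$ and $\|LR_L\|_4\le C\sqrt\eta$.
\end{enumerate}
Moreover, there are $\tau_0\in(0,1]$ and $c>0$ such that $\Var(LR_L)\ge c\eta$ whenever $\tau\le\tau_0$.
\end{lemma}

\begin{proof}
(a) Write $t,d,y$ for the values at layer $\ell-1$, and let $b=\Psi(t)/\Psi(d)-1$. Then
\[
y_\ell=b+(1+b)(D_\ell-A_\ell+e_\ell).
\]
Since $\Psi$ is increasing and concave with $\Psi(0)=0$, the ratio $\Psi(t)/\Psi(d)$ lies between $1$ and $t/d$. So $|b|\le|y|$, and
\[
\E[1+y_\ell^2\mid\text{past}]\le(1+C/n_\ell)(1+y^2).
\]
Iterating from $y_0=0$ proves the first bound.

For the mean, let $\theta(u)=2\arcsin(\sqrt u/2)$. This is a convex function of $\sqrt u$, and $d\le d_0<4$. Hence, for all $u\in[0,4]$,
\[
|\theta(u)-\theta(d)|\le C|\sqrt u-\sqrt d|\le C|u-d|/\sqrt d .
\]
Integrating $\Psi'=1-\kappa\theta$ from $d$ to $t$, and dividing by $\Psi(d)\ge d/2$, gives
\[
\Big|b-\frac{d\,\Psi'(d)}{\Psi(d)}\,y\Big|\le C\sqrt d\,y^2\le\frac{Cy^2}\ell .
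\]
The coefficient of $y$ is deterministic and lies in $[0,1]$, by concavity. Thus $|\E y_\ell|\le|\E y|+C\E y^2/\ell+C/n_\ell$. Summing,
\[
|\E y_L|\le C\tau+C\sum_{k}\frac1{n_k}\sum_{\ell=k+1}^L\frac1\ell\le C\sum_k\frac{L}{k\,n_k}\le C\eta .
\]

(b) By \eqref{steps}, $g_L$ is a centered martingale of variance at most $C\tau$, plus an error of $L^4$ norm at most $C\tau$.

(c) Part (a) and \eqref{decay} give $\|\sqrt{t_{\ell-1}}\|_4\le C/\ell$. Consider the martingale $\Lambda=\sum_\ell2\sqrt{t_{\ell-1}}B_\ell$. By Burkholder's inequality and \eqref{steps},
\begin{equation}\label{split}
\|L\Lambda\|_4\le C\sqrt\eta,\qquad
\|L(R_L-\Lambda)\|_4\le C\sum_\ell\frac L{\ell\,n_\ell}\le C\min\{\eta,\sqrt{\eta\tau}\}.
\end{equation}
The last bound uses Cauchy--Schwarz. This proves (c).

Finally, take $\tau_*=1$. If $\tau$ is small enough, (a) gives $\E t_{\ell-1}\ge d_{\ell-1}/2$ for every $\ell$. The conditional variance of $B_\ell$ is at least $c/n_\ell$, so $\Var(L\Lambda)\ge c\eta$. By \eqref{split}, the standard deviation of $LR_L$ is at least $(\sqrt c-C\sqrt\tau)\sqrt\eta$. Choosing $\tau_0$ small finishes the proof.
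\end{proof}

\subsection{Distance of a Piecewise-Linear Network from its Gaussian Process}\label{a:main}

\begin{proof}[Proof of Proposition \ref{p:main}]
\textbf{Step 1: Rescaling the outputs.} Apply to every row the invertible map
\[
(f_1,\dots,f_q)\mapsto\big(f_1,\,L(f_2-f_1),\dots,L(f_q-f_1)\big).
\]
This does not change total variation. In this step and the next, subscripts index inputs, and all coordinates are those of $\widetilde G_L$. Let $g=\log(\widetilde G_L)_{11}$ and
\[
\xi=\big(g,\ (LR_{1i})_{i\ge2},\ (y_{ij})_{i<j}\big).
\]
Put $a_1=1$, $a_i=e^{R_{1i}/2}$ and $t_{ii}=0$, and recall that $t_{ij}=d_{ij}(1+y_{ij})$ for $i\ne j$. Then $(\widetilde G_L)_{ij}=e^ga_ia_j(1-t_{ij}/2)$. The rescaled covariance $F_L(\xi)$ has entries, for $i,j\ge2$,
\begin{equation}\label{F}
\begin{aligned}
F_{11}&=e^g,\qquad F_{1i}=e^g\big[L(a_i-1)-\tfrac12a_iLt_{1i}\big],\\
F_{ij}&=e^g\big[L^2(a_i-1)(a_j-1)+\tfrac12L^2(a_it_{1i}+a_jt_{1j}-a_ia_jt_{ij})\big].
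\end{aligned}
\end{equation}
The GP corresponds to $\xi=0$.

The function $u\mapsto L(e^{u/(2L)}-1)$ and its first two derivatives are bounded on $[-1,1]$, uniformly in $L$. The numbers $L^2d_{ij}$ are bounded by \eqref{decay}. So $F_L$ has uniformly bounded $C^2$ norm on the unit ball.

Each $F_L(0)$ is positive definite, because $K_L$ is. By \eqref{decay},
\[
F_L(0)\to\begin{pmatrix}1&0\\0&\frac9{2\kappa^2}(I+\mathbf 1\mathbf 1^\top)\end{pmatrix}\succ0\qquad(L\to\infty).
\]
Hence there is $r>0$ such that the matrices $F_L(\xi)$, for $L\ge1$ and $|\xi|\le r$, lie in one compact set of positive definite matrices.

\textbf{Step 2: The upper bound.} We may assume $p\eta\le1$, so that $\tau\le1$. Fix a Borel set $\mathcal E$ and let $\Phi(\xi)=\gamma_{F_L(\xi)}(\mathcal E)$.

On the compact set above, the score of $\gamma_\Sigma$ with respect to $\Sigma$ is a sum of $p$ independent centered terms of bounded variance. The Hessian of its log-density has $L^1$ norm $O(p)$. So the first two derivatives of $\gamma_\Sigma(\mathcal E)$ are $O(\sqrt p)$ and $O(p)$, uniformly in $\mathcal E$. It follows that $|\nabla\Phi(0)|\le C\sqrt p$, and that for $|\xi|\le r$,
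\[
|\Phi(\xi)-\Phi(0)-\nabla\Phi(0)\cdot\xi|\le Cp|\xi|^2 .
\]
Since $0\le\Phi\le1$, this also holds, with a larger $C$, at every realized $\xi$ with $|\xi|>r$. Taking expectations, and using \eqref{couple} and Lemma \ref{l:depth},
\[
\TV(P,\gamma_{K_L})\le C\tau+C\sqrt p\,|\E\xi|+Cp\,\E|\xi|^2\le Cp\eta .
\]
For $q=1$ we have $\xi=g$, and the same argument gives $Cp\tau$.

\textbf{Step 3: The lower bound.} Marginalizing reduces distance, so keep only two inputs. Fix a $2\times2$ matrix $K\succ0$. For $\tau$ above any fixed positive constant, Lemmas \ref{l:detect} and \ref{l:one} applied to the first input bound the distance below by a constant. We may therefore assume that $\tau\le\tau_0$, and we may decrease $\tau_0$ once more below.

Put $G=G_L$, $\Delta=K^{-1/2}GK^{-1/2}-I$ and $R_K=\log(K_{22}/K_{11})$. Work on the event $G=\widetilde G_L$. If $\|\Delta\|\le\frac13$, then $G\succ0$, and $H=G^{-1/2}KG^{-1/2}-I$ satisfies $\|H\|\le\frac32\|\Delta\|\le\frac12$. Let $u_i$ be the $i$th column of $G^{1/2}$, normalized to unit length. Then $|u_1-u_2|=\sqrt{t_L}$ and $K_{ii}=G_{ii}(1+u_i^\top Hu_i)$. Therefore
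\[
|R_K-R_L|\le2\,|u_2^\top Hu_2-u_1^\top Hu_1|\le4\|H\|\sqrt{t_L}\le6\|\Delta\|\sqrt{t_L}.
\]
So on the event $G=\widetilde G_L$ we always have
\begin{equation}\label{geometry}
\|\Delta\|\ge\min\Big\{\frac13,\ \frac{|R_L-R_K|}{6\sqrt{t_L}}\Big\}.
\end{equation}

Let $X=L(R_L-R_K)$. Lemma \ref{l:depth} gives $\Var X\ge c\eta$ and $\|X-\E X\|_4\le C\sqrt\eta$. Hence $\E X^4\le C(\E X^2)^2$, whatever the value of $R_K$. Paley--Zygmund yields $\Pr(|X|\ge c\sqrt\eta)\ge c_1$ for some $c_1>0$.

Since $\E t_L\le C/L^2$, there is $C_1$ with $\Pr(t_L>C_1/L^2)\le c_1/3$. Decrease $\tau_0$ so that the probability in \eqref{couple} is at most $c_1/3$; this leaves $c_1$ unchanged. By \eqref{geometry}, $\|\Delta\|\ge c\min\{1,\sqrt\eta\}$ with probability at least $c_1/3$. Lemma \ref{l:detect} now bounds the distance below by $c\min\{1,p\eta\}$. For $p=1$, every step applies to the half-space distance as well.
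\end{proof}

\subsection{The Limit Law}\label{a:limit}

\begin{proof}[Proof of Proposition \ref{p:limit}]
Suppose first that $L\to\infty$ and $L/n$ is bounded. The first bound in \eqref{couple} tends to zero, so we can use the truncated chain. We claim
\begin{equation}\label{clt}
\sqrt n\,R_L\Longrightarrow\mathcal N(0,s^2).
\end{equation}
By \eqref{split}, $\sqrt n\,\|R_L-\Lambda\|_4\le C(1+\log L)/\sqrt n\to0$. The terms of $\sqrt n\Lambda$ after the $k$th have total variance at most $C/k$.

For fixed $\ell$, the $\ell$th term is conditionally a normalized sum of $n$ i.i.d.\ copies of $\phi(z')^2-\phi(z)^2$, with bounded third moments. Also $t_{\ell-1}\to d_{\ell-1}$ in probability, by Lemma \ref{l:depth}(a). So its conditional characteristic function converges in $L^1$ to that of $\mathcal N(0,s_{\ell-1}^2)$. Conditioning successively on the first $k$ layers, and then letting $k\to\infty$, proves \eqref{clt}.

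If $L/\sqrt n\to\lambda$, then $\tau\to0$. By Lemma \ref{l:depth}, $g_L$ and $y_L$ tend to $0$ in probability. With $V=\lambda sZ_3/2$, equations \eqref{decay}, \eqref{F} and \eqref{clt} give
\[
F_L(\xi)\Longrightarrow\begin{pmatrix}1&V\\V&V^2+9/\kappa^2\end{pmatrix}.
\]
This is the covariance of the claimed limit given $Z_3$, which proves the first statement.

Now let $L/\sqrt n\to\infty$. By passing to subsequences, we may assume that $L/n$ is bounded or tends to infinity.

If $L/n$ is bounded, then $g_L$ is tight, and $L|R_L|\to\infty$ in probability by \eqref{clt}. The conditional variance of $L(f(x_2)-f(x_1))$ is at least $e^{g_L}L^2(e^{R_L/2}-1)^2$, which tends to infinity in probability. Under the GP this variance is $L^2d_L$, which is bounded. So $\TV\to1$.

If $L/n\to\infty$, let $m$ be as in the proof of Lemma \ref{l:one}. The central limit theorem and Fatou's lemma give $1-(\E\sqrt m)^2=\Var\sqrt m\ge c/n$. Hence $\E\sqrt{(G_L)_{11}}=(\E\sqrt m)^L\to0$. So $f(x_1)\to0$ in probability, while under the GP it is standard Gaussian. Again $\TV\to1$.
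\end{proof}

\end{document}
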